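# Instance-Optimal Workload Answering for Establishment Data, with Applications to the Matrix Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian Establishment DP (gedp), introduced by Webb et al., the noise an establishment needs depends on its size, and its size is confidential. The best way to answer a workload of queries therefore depends on facts that the curator cannot use freely. We determine what this costs. For every neighbor function and every linear workload over $n$ establishments, we give one mechanism whose nonnegative microdata have, on every dataset, mean squared error within a factor $O(\log n)$ of a curator who is told each size up to one uncertainty interval. For the square root neighbor function, a factor $\Omega(\log n)$ is unavoidable. The upper bound follows from a theorem about ordinary Gaussian DP: over a universe of $N$ record types, one can match the best matrix mechanism for the *unknown support* of the data up to an optimal factor $O(\log N)$. We also determine the cost for exactly unbiased mechanisms. Among the neighbor functions $x^a$, unbiasedness leaves the order of the cost unchanged precisely when $a\ge 1/2$. For the logarithm, it raises the cost to $\exp(\Theta(\sqrt{\log n}))$.

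## 1 Introduction

Business statistics are published as many overlapping tables whose totals are often dominated by a few large establishments. Webb et al. [1] proposed gedp for such data. It hides each confidential value inside an uncertainty interval that widens with the value, at a rate set by a *neighbor function* $\psi$. They gave two mechanisms for a group-by query and found that neither is always better. They then asked how measurement queries and budgets should be chosen adaptively for a whole workload, and expected the answer to be iterative.

For person-level data, the standard tool is the matrix mechanism [6]. It adds Gaussian noise whose covariance ellipsoid contains every change that one entity could cause. For the usual choices of $\psi$ there is no such ellipsoid, because establishments can be arbitrarily large. A good ellipsoid exists for the dataset at hand, but using it would leak the sizes.

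The obvious repair is to release a noisy upper bound on each size first, as the probably-no-clipping (pnc) mechanism of [1] does. Bounds that hold for all $n$ establishments at once overshoot by about $\sqrt{\log n}$ uncertainty intervals. For logarithmic $\psi$, which expresses traditional relative-error protection, this multiplies the variance by $\exp(\Omega(\sqrt{\log n}))$.

We show that the curator need not learn exactly which establishments are large. It is enough to learn the directions in query space along which large contributions accumulate. Our contributions are as follows.

- **A matrix mechanism for an unknown support (Theorem 6.4).** For every linear workload under ordinary Gaussian DP, one mechanism is within $O(\log N)$ of the matrix mechanism designed for the record types actually present. The factor is optimal. It does not depend on the number of queries, the number of records, or the scales of the queries. The guarantee also tolerates outliers.
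- **Workload optimization for gedp (Theorem 7.2).** For every $\psi$ and every linear workload, we produce nonnegative microdata within $O(\log n)$ of a dataset-specific benchmark. No mechanism can beat this benchmark by more than a constant factor throughout a neighborhood of the dataset (Theorem 5.2).
- **Lower bounds and the cost of unbiasedness (Sections 7.2 and 8).** We call the best achievable worst-case ratio to the benchmark the *price of adaptation*. Table 1 gives its order. The square root, which [1] advocates, is the smallest power for which unbiased answers have the same price as arbitrary ones.

**Table 1: Price of adaptation, for fixed $\psi$ and fixed privacy parameters.**

| Neighbor function | All mechanisms | Unbiased mechanisms |
|---|---|---|
| $x^a$, $1/2<a\le1$ | $\Theta(\log^{1/a-1}n)$ | $\Theta(\log^{1/a-1}n)$ |
| $\sqrt x$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
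| $x^a$, $0<a<1/2$ | $\Theta(\log n)$ | $\Theta(\log^{1/a-1}n)$ |
| $\log(1+x)$ | $\Omega\big(\log n/(\log\log n)^2\big)$ and $O(\log n)$ | $\exp(\Theta(\sqrt{\log n}))$ |

Sections 2–4 cover the setting, notation and related work. Section 5 defines the benchmark. Sections 6 and 7 present the mechanisms, Section 8 gives lower bounds, and Section 9 concludes. All proofs are in the appendix.

## 2 Background on Establishment Workloads

In the Quarterly Census of Employment and Wages, an establishment's location, industry and ownership type are public, while its employment and wages are confidential. The tables sum confidential values over publicly defined groups.

**Workloads.** We fix one confidential attribute and write the dataset as $x\in\mathbb R_{\ge0}^n$. Remark 7.3 treats several attributes. A workload is a public matrix $W\in\mathbb R^{m\times n}$ with columns $w_1,\dots,w_n$, and the true answers are $Wx$. We measure total squared error. Priorities among tables can be expressed by rescaling rows.

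**Histograms.** We also use the person-level setting. There the dataset is a vector $h\in\mathbb R_{\ge0}^N$ of counts of $N$ record types, and the workload $V$ has columns $v_1,\dots,v_N\in\mathbb R^m$. The *support* of $h$ is $S=\{i:h_i>0\}$.

## 3 Notation and Background

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $\psi,\gamma,\mu$ | Neighbor function, distance parameter, privacy parameter |
| $u_j$, $\varphi$ | Level of establishment $j$, with $x_j=\varphi(u_j)$ |
| $t(u)$ | Interval width at level $u$ |
| $G(L)$, $\kappa$ | Growth of the width over $L$ levels, and over one level |
| $\Gamma$ | Least trace of an enclosing ellipsoid |
| $\mathrm{OPT}(x)$ | Benchmark error at dataset $x$ |

Logarithms are natural, $\Phi$ is the standard normal CDF, and $\preceq$ is the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $c$ and $C$ denote positive absolute constants.

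**Definition 3.1 (Gaussian DP [2]).** Distributions $P,Q$ are *$\delta$-close* if $Q(A)\le\Phi(\Phi^{-1}(P(A))+\delta)$ for every event $A$, and likewise with $P$ and $Q$ exchanged. A mechanism on histograms is *$\mu$-GDP* if its output laws are $\mu$-close whenever $\|h-h'\|_1\le1$.

We use four standard facts.

- **(F1)** $N(y,\nu^2I)$ and $N(y',\nu^2I)$ are $(\|y-y'\|/\nu)$-close.
- **(F2)** Closeness survives postprocessing, and its parameters add along a chain of distributions.
- **(F3)** Fix two inputs. If step $k$ of an adaptive procedure has $\delta_k$-close laws for every value of the earlier outputs, then the transcripts are $(\sum_k\delta_k^2)^{1/2}$-close.
- **(F4)** If $P,Q$ are $\delta$-close, then $\int\min(dP,dQ)\ge2\Phi(-\delta/2)$ and $Q(A)\le e^{\delta^2/2}\sqrt{P(A)}$.

The first three are from [2]. In (F4), the first bound follows by maximizing $\Phi(z+\delta)-\Phi(z)$, and the second by Cauchy–Schwarz for $N(0,1)$ and $N(\delta,1)$.

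**Definition 3.2 (gedp [1]).** A *neighbor function* is a continuous, strictly increasing, concave $\psi:\mathbb R_{\ge0}\to\mathbb R$ for which $y\mapsto\psi(e^y)$ is convex. Given $\gamma>0$, datasets $x,x'$ are neighbors if they differ in one coordinate $j$ and $|\psi(x_j)-\psi(x'_j)|\le\gamma$. A mechanism is *$\mu$-gedp* if its output laws on neighbors are $\mu$-close.

Put $\sigma=\gamma/\mu$ and define the *level* of establishment $j$ as $u_j=(\psi(x_j)-\psi(0))/\sigma$. Neighbors then differ in one level, by at most $\mu$. Set
$$\varphi(u)=\psi^{-1}(\psi(0)+\sigma u),\qquad t(u)=\varphi(u+1)-\varphi(u),\qquad G(L)=\sup_{u\ge0}\frac{t(u+L)}{t(u)},$$
and $\kappa=G(1)$. Thus $t(u_j)$ is the distance from $x_j$ to the top of its uncertainty interval with distance parameter $\sigma$.

**Lemma 3.3.** The function $\varphi$ is a convex increasing bijection of $[0,\infty)$. The width $t$ is positive and nondecreasing, and $\varphi'\le t(u)$ almost everywhere on $[0,u]$. Moreover $\kappa\le\varphi(3)/\varphi(1)$, and $G(L+L')\le G(L)\kappa^{L'+1}$ for $L,L'\ge0$.

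**The matrix mechanism.** For a finite family of vectors, let
$$\Gamma\{v_i\}=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq0,\ v_iv_i^\top\preceq\Sigma\text{ for all }i\}.$$
The constraint says that $v_i=\Sigma^{1/2}a_i$ with $\|a_i\|\le1$. By (F1) and (F2), releasing $Vh+N(0,\Sigma/\mu^2)$ is $\mu$-GDP. The best such mechanism has error $\Gamma\{v_i\}/\mu^2$.

**Error.** For a mechanism on a fixed input, $\mathrm{err}_\beta$ is the infimum of $\mathbb E[\|\text{output}-\text{truth}\|^2\mathbf 1_{\mathcal G}]$ over events $\mathcal G$ of probability at least $1-\beta$. So $\mathrm{err}_0$ is the mean squared error.

## 4 Related Work

Formal privacy for establishments was studied by Haney et al. [3], Seeman et al. [4], Finley et al. [5] and Webb et al. [1]. These papers develop definitions and mechanisms for sums. They do not prove optimality for general workloads.

The optimality of matrix mechanisms [6] was studied by Nikolov, Talwar and Zhang [7], Edmonds, Nikolov and Ullman [8], and Nikolov and Tang [9]. The projection mechanism of [7] and its refinements [10] also exploit a bound on the number of records. Recent work handles queries that arrive online [11, 12]. These guarantees compare against the whole universe, or against the worst dataset of a given size. DAWA [13] and AIM [14] adapt their measurements to the data, but do not come with a competitive ratio of the kind proved here.

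Dataset-specific guarantees are known for one-dimensional statistics [15], for means in terms of the data's radius [16], and for coordinate-wise scales [17]. Adapting to an unknown covariance over a continuous domain is harder [18], and dimension-free guarantees are impossible there [19]. Our bound has no dimension dependence because the universe is finite. Feldman et al. [20] compete with an algorithm that is told the support, for density estimation in Wasserstein distance. To our knowledge, no polylogarithmic ratio against the support-aware matrix mechanism was known for general workloads.

We borrow several ideas. Our fitting step is the Dantzig selector [21], analyzed like the projection mechanism. Repeatedly measuring whitened second moments comes from private preconditioning [22]. The proof of Theorem 5.2 adapts the covariance argument of [8, 9]. Our unbiased mechanism uses Horvitz–Thompson weighting [23], and Section 8 uses a variant of the packing method [24]. The main new ingredient is an update that treats all scales at once and loses only one logarithm.

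## 5 A Benchmark for Workload Accuracy

No mechanism is best on every dataset, since one can hard-code the answers for any single dataset. We therefore compete with a curator who knows each size up to one uncertainty interval.

**Definition 5.1.** Let
$$\mathrm{OPT}(x)=\Gamma\{t(u_j)w_j:1\le j\le n\},\qquad \mathrm{OPT}_+(x)=\Gamma\{t(u_j)w_j:x_j>0\}.$$

A curator who knows that the data lie in the box $\prod_j[x_j,x_j+t(u_j)]$ can clip to it and run a matrix mechanism. By Lemma 3.3, the error is at most $\kappa^2\mathrm{OPT}(x)$. The smaller quantity $\mathrm{OPT}_+$ corresponds to also knowing which values are zero. The next theorem shows that such a curator cannot do much better.

**Theorem 5.2.** Let $\mu\le3$.

1. For every $W$, $x$ and $\mu$-gedp mechanism, some $x'$ with $x'_j\in\{x_j,x_j+t(u_j)\}$ for all $j$ has $\mathrm{err}_{0.01}\ge\mathrm{OPT}(x)/200$. The same holds for $\mathrm{OPT}_+$ with the zero entries of $x$ held fixed.
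2. For every $V$, every $h$ with support $S$, and every $\mu$-GDP mechanism, some $h'$ with support $S$ and $h'_i-h_i\in\{0,\lceil1/\mu\rceil\}$ has $\mathrm{err}_{0.01}\ge\Gamma\{v_i:i\in S\}/(200\mu^2)$.

We need $\mu\le3$ only for lower bounds. This range includes the budget of about $2.3$ used in [1].

**Definition 5.3 (Price of adaptation).** Let
$$\Pi_n=\sup_W\ \inf_{\mathcal M}\ \sup_x\ \frac{\mathbb E\|\mathcal M(x)-Wx\|^2}{\mathrm{OPT}(x)},$$
where $W$ ranges over nonzero workloads with $n$ columns and $\mathcal M$ over $\mu$-gedp mechanisms. Define $\Pi_n^{\rm unb}$ in the same way, requiring $\mathbb E\mathcal M(x)=Wx$ for all $x$.

## 6 A Matrix Mechanism for an Unknown Support

We first solve the histogram problem. The difficulty is that a record type with a small count cannot be detected, although many such types together can dominate the answers.

### 6.1 Two building blocks

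**Definition 6.1 (Excess).** The *excess* of a vector $v$ over $\Sigma\succeq0$ is
$$e(v,\Sigma)=\min\{\lambda\ge0:vv^\top\preceq\Sigma+\lambda I\}.$$
Its *scale* $s(v,\Sigma)$ is $0$ if the excess is $0$. Otherwise it is the least $2^k$, with $k\in\mathbb Z$, that is at least the excess.

Given a public $\Sigma$, the scales split the universe into public classes $I_s=\{i:s(v_i,\Sigma)=s\}$. Fix $\beta\in(0,1)$ and set
$$R=\lceil\log_2 3N\rceil,\qquad z=\sqrt{2\log\frac{N(N+R+1)}{\beta}},\qquad \nu=\frac3\mu,\qquad \tau=z\nu,\qquad \tau_k=2^{R-k}\tau .$$

**Definition 6.2 (Sparse fit).** The inputs are public vectors $(a_i)_{i\in I}$, a public finite test set $\mathcal T\supseteq\{a_i\}$ of vectors of norm at most $1$, and a noise level $\nu'$. Release $y=\sum_{i\in I}h_ia_i+N(0,\nu'^2I)$. Return a $\hat h\ge0$ of least $\ell_1$ norm such that
$$\Big|\Big\langle b,\ y-\sum_{i\in I}\hat h_ia_i\Big\rangle\Big|\le z\nu'\quad\text{for all }b\in\mathcal T.$$
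If there is none, return $0$.

### 6.2 The ellipsoid-growing mechanism

**Definition 6.3.** The mechanism has three steps.

1. **Start.** Release $y=h+N(0,\nu^2I)$. Let $J=\{i:y_i>2\tau\}$, and let $\Sigma_0$ attain $\Gamma\{v_i:i\in J\}$.

2. **Grow.** For $k=1,\dots,R$, put $s_i=s(v_i,\Sigma_{k-1})$. On each nonempty class $I_s$ with $s>0$, run a sparse fit with noise level $2^{R-k}\nu$. Its vectors and tests are the matrices
$$a_i=(\Sigma_{k-1}+sI)^{-1/2}\,v_iv_i^\top\,(\Sigma_{k-1}+sI)^{-1/2},\qquad i\in I_s .$$
Let $\Delta_k\succeq0$ minimize
$$\sum_{i:s_i>0}\hat h_i\,s_i\,v_i^\top(\Sigma_{k-1}+\Delta+s_iI)^{-1}v_i+256\,\tau_k\operatorname{tr}\Delta,$$
and set $\Sigma_k=\Sigma_{k-1}+\Delta_k$.

3. **Answer.** Put $s_i=s(v_i,\Sigma_R)$. Split $v_i=p_i+r_i$, where $r_i=s_i(\Sigma_R+s_iI)^{-1}v_i$, or $r_i=0$ if $s_i=0$. On each nonempty class with $s>0$, run a sparse fit with noise level $\nu$ and vectors $a_i=r_i/\sqrt{s_i}$, using the vectors of *all* classes as tests. Output
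$$\sum_ih_ip_i+N(0,\nu^2\Sigma_R)+\sum_{i:s_i>0}\hat h_ir_i .$$

The mechanism solves polynomially many linear and semidefinite programs of polynomial size. We assume they are solved exactly, with ties broken by least Euclidean norm.

**Theorem 6.4.** For all $h,h'$, the output laws of the ellipsoid-growing mechanism are $\mu\|h-h'\|_1$-close. In particular, it is $\mu$-GDP. For every $h\ge0$, with $\ell=\log(2N/\beta)$,
$$\mathrm{err}_\beta\le C\min_{\Sigma\succeq0}\left\{\frac{\ell}{\mu^2}\operatorname{tr}\Sigma+\frac{\sqrt\ell}{\mu}\sum_ih_i\,e(v_i,\Sigma)\right\}\le\frac{C\ell}{\mu^2}\,\Gamma\{v_i:i\in S\}.$$

Taking $\Sigma=0$ recovers the usual bound for the projection mechanism. Taking the optimal ellipsoid for $S$ gives the last inequality. Intermediate choices cover most of the data and treat the rest as outliers.

**Example 6.5.** Suppose the $v_i$ are unit vectors that include an orthonormal basis, so the matrix mechanism for the whole universe has error $m/\mu^2$. Let the data consist of $K$ distinct types, one record each, all within distance $m^{-1/2}$ of an unknown line through the origin. The projection bound is of order $K\sqrt\ell/\mu$. But $\Gamma\{v_i:i\in S\}\le4$, so Theorem 6.4 gives $O(\ell/\mu^2)$ for all $K$ and $m$.

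The analysis tracks the uncovered mass $B=\sum_ih_is_i$. Each round spends about as much trace as the optimal ellipsoid has, and halves our bound on $B$. Early rounds need little privacy budget because their signal is large, so the budgets form a geometric series.

The estimates $\hat h$ may have the wrong support. They are still accurate enough for the update, because a matrix of small trace acts on few directions at large scales (Lemma B.3).

## 7 Mechanisms for gedp

### 7.1 The slicing mechanism

We cut each establishment's value into thin slices. An establishment fills the slices below its level, so not knowing its size amounts to not knowing a support.

**Definition 7.1.** Given $\beta\in(0,1)$, let $\rho=\lceil2\sqrt{\log(2n/\beta)}\rceil$.

1. Release $\omega_j=u_j+N(0,2)$ for each $j$, and put $l_j=\max(0,\omega_j-\rho)$.
2. For each $j$ and each $p\in\{l_j,l_j+\frac12,\dots,l_j+2\rho-\frac12\}$, create a record type with
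$$v_{j,p}=2t(p)\,w_j,\qquad h_{j,p}=\frac{\varphi\big(\min(\max(u_j,p),\,p+\frac12)\big)-\varphi(p)}{2t(p)} .$$
3. Run the ellipsoid-growing mechanism on this histogram with privacy parameter $1/\sqrt2$ and failure probability $\beta/2$. Add $\sum_j\varphi(l_j)w_j$ to its output, and call the result $Y$.
4. Output microdata $\hat x\in\prod_j[\varphi(l_j),\varphi(l_j+2\rho)]$ minimizing $\|W\hat x-Y\|$. The answers are $W\hat x$.

**Theorem 7.2.** For every neighbor function and workload, the slicing mechanism is $\mu$-gedp and its microdata are nonnegative. For every dataset $x$:

1. $\mathrm{err}_\beta\le C\log(2n/\beta)\,\mathrm{OPT}_+(x)$.
2. For a choice of $\beta$ depending only on $n$ and $\kappa$,
$$\mathbb E\|W\hat x-Wx\|^2\le C\big(\log 2n+\log^2\kappa\big)\,\mathrm{OPT}(x).$$

The upper bounds from Step 1 overshoot just as the pnc bounds do. However, the slices above the true level are empty, and Theorem 6.4 charges for them only through $\log N$.

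For $\psi=\sqrt{\cdot}$, overshooting by $\sqrt{\log n}$ levels costs only a factor $O(\log n)$ in variance, so the simpler method of Section 7.2 also attains the order in part 2. Slicing gives that order for every $\psi$, and by part 1 it does not pay for zero values.

**Remark 7.3.** With $k$ confidential attributes, give each establishment–attribute pair its own column. Queries may then combine attributes linearly. Neighbors differ by at most $k\mu$ in the $\ell_1$ norm of their levels. Multiplying the noise standard deviations and $\rho$ by $k$ restores privacy, and part 1 holds with $Ck^2\log(2kn/\beta)$ as the factor.

### 7.2 An exactly unbiased mechanism

Clipping at a noisy bound sometimes discards the top of a value. We remove this bias by dividing each part of the value by the probability that it survives.

**Definition 7.4.** Let $\rho=4\sqrt{\log n}$ and $q(y)=\Phi((\rho+y)/\sqrt2)$. Release $U_j=\max(0,u_j+\rho+N(0,2))$ for each $j$. Let $\Sigma_U$ attain $\Gamma\{t(U_j)w_j\}$. Output
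$$\sum_jf(u_j,U_j)\,w_j+N(0,8\Sigma_U),\qquad f(u,U)=\int_0^{\min(u,U)}\frac{\varphi'(s)}{q(u-s)}\,ds .$$

**Theorem 7.5.** This mechanism is $\mu$-gedp and unbiased. If $n$ is large enough in terms of $\kappa$, its mean squared error on every $x$ is at most $17\,G(8\sqrt{\log n})^2\,\mathrm{OPT}(x)$.

## 8 Lower Bounds and the Choice of $\psi$

The hard workloads have a simple form: up to scaling, each query is the difference between the totals of two public groups. The hard datasets contain a few establishments that are larger than the rest, but not large enough to be identified. Throughout this section, $\mu\le3$.

**Theorem 8.1.** Let $n$ and $N$ exceed an absolute constant.

1. For all integers $r,L\ge1$ with $rL\le\sqrt{\log n}/8$,
$$\Pi_n\ge\frac{c\,r^2\varphi(L)^2}{t(0)^2\log n+t(L)^2}.$$
2. There is a workload with $N$ columns on which every $\mu$-GDP mechanism has, for some nonzero integer histogram,
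$$\mathrm{err}_{1/2}\ge c\,\frac{\log N}{\mu^2}\,\Gamma\{v_i:i\in S\}>0.$$

Part 2 shows that the factor $\log N$ in Theorem 6.4 is optimal.

An unbiased mechanism faces a further obstacle. It cannot ignore an establishment that it fails to identify, so it must add large noise in many directions.

**Theorem 8.2.** If $n$ is large enough in terms of $\kappa$, then
$$c\,G\big(\sqrt{\log n}/32\big)^2\le\Pi_n^{\rm unb}\le17\,G\big(8\sqrt{\log n}\big)^2 .$$

Thus the overshoot of order $\sqrt{\log n}$ levels is, in the worst case, inherent in unbiased answering.

**Corollary 8.3.** For fixed $a$, $\gamma$ and $\mu\le3$, the prices in Table 1 hold as $n\to\infty$.

## 9 Conclusions and Future Work

Not knowing establishment sizes costs a factor $O(\log n)$ in squared error for every fixed neighbor function, and this is tight for the square root. The same mechanism adapts the person-level matrix mechanism to an unknown support. For powers below the square root, and for the logarithm, the optimal price requires bias.

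Our bounds for the logarithm leave a gap of $(\log\log n)^2$. We have not optimized constants or run experiments, and deployment at national scale would require structured solvers. It also remains open whether a similar guarantee holds for the maximum per-query error.

## A Proofs from Sections 3 and 5

**Proof of Lemma 3.3.** The function $\psi(e^y)$ is convex and strictly increasing, so $\psi$ is unbounded. Hence $\varphi$ is a bijection of $[0,\infty)$. It is convex because $\psi$ is concave, and convexity gives the claims about $t$ and $\varphi'$.

Inverting $\psi(e^y)$ shows that $\log\varphi$ is concave on $(0,\infty)$. So $\varphi(u+1)/\varphi(u)$ is nonincreasing. For $u\ge1$,
$$\frac{t(u+1)}{t(u)}=\frac{\varphi(u+1)}{\varphi(u)}\cdot\frac{\varphi(u+2)/\varphi(u+1)-1}{\varphi(u+1)/\varphi(u)-1}\le\frac{\varphi(2)}{\varphi(1)} .$$
For $u\le1$, the ratio is at most $t(2)/t(0)\le\varphi(3)/\varphi(1)$. The last claim holds because $G$ is nondecreasing and submultiplicative. ∎

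**Proof of Theorem 5.2.** In each case the candidate datasets are indexed by a Boolean cube, with true answers $y_\xi=y_0+\sum_i\xi_ib_i$. In part 1, $b_j=t(u_j)w_j$. In part 2, $b_i=\lceil1/\mu\rceil v_i$ for $i\in S$. Adjacent vertices are joined by $\lceil1/\mu\rceil$ neighbor steps. Since $\mu\lceil1/\mu\rceil\le1+\mu\le4$, their output laws are $4$-close.

At each vertex choose any event of probability at least $0.99$, and let $P_\xi$ be the output measure restricted to that event. By (F4), adjacent vertices satisfy
$$\int\min(dP_\xi,dP_{\xi'})\ge2\Phi(-2)-0.02\ge1/50 .$$

Let $M$ be the average over $\xi$ of $\int(y-y_\xi)(y-y_\xi)^\top dP_\xi(y)$. We may assume its trace is finite. If $\xi,\xi'$ differ only in coordinate $i$, then for all vectors $\eta$ and $y$,
$$\langle\eta,y-y_\xi\rangle^2+\langle\eta,y-y_{\xi'}\rangle^2\ge\tfrac12\langle\eta,b_i\rangle^2 .$$
Integrating against $\min(dP_\xi,dP_{\xi'})$ and averaging over such pairs gives $\eta^\top M\eta\ge\langle\eta,b_i\rangle^2/200$.

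Thus $b_ib_i^\top\preceq200M$ for every $i$, so $\operatorname{tr}M\ge\Gamma\{b_i\}/200$. The events were arbitrary, so the average of $\mathrm{err}_{0.01}$ over the cube obeys this bound. Some vertex therefore does. ∎

## B Proofs from Section 6

For positive definite $A$, we repeatedly use the equivalence
$$vv^\top\preceq\lambda A\iff v^\top A^{-1}v\le\lambda. \tag{1}$$

**Lemma B.1.** Let $s>0$ and $vv^\top\preceq\Sigma+sI$. Put $r=s(\Sigma+sI)^{-1}v$ and $p=v-r$. Then $pp^\top\preceq\Sigma$ and $\|r\|^2\le s$.

*Proof.* Let $y=(\Sigma+sI)^{-1}v$. By (1), $\|\Sigma^{1/2}y\|^2+s\|y\|^2\le1$. The claims follow from $p=\Sigma^{1/2}(\Sigma^{1/2}y)$ and $r=sy$. ∎

Write $h(I)=\sum_{i\in I}h_i$. Call a sparse fit *good* if its noise $Z$ satisfies $|\langle b,Z\rangle|\le z\nu'$ for every test $b$.

**Lemma B.2.** In a good fit, let $E=\sum_{i\in I}(\hat h_i-h_i)a_i$. Then
$$\sum_{i\in I}|\hat h_i-h_i|\le2h(I),\qquad|\langle b,E\rangle|\le2z\nu'\ \ (b\in\mathcal T),\qquad\|E\|^2\le4z\nu'h(I).$$

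*Proof.* The true $h$ is feasible, so $\|\hat h\|_1\le h(I)$. This gives the first bound. Subtracting the constraints for $h$ and $\hat h$ gives the second. The third follows from $\|E\|^2=\sum_i(\hat h_i-h_i)\langle a_i,E\rangle$. ∎

Fix any comparison matrix $\Sigma^*\succeq0$, and put
$$T=\operatorname{tr}\Sigma^*,\qquad e_i^*=e(v_i,\Sigma^*),\qquad B^*=\sum_ih_ie_i^*,\qquad B_k=\sum_ih_i\,s(v_i,\Sigma_k).$$

**Lemma B.3 (One round).** If all fits in round $k$ are good, then
$$B_k+256\,\tau_k\operatorname{tr}\Delta_k\le\tfrac14B_{k-1}+2B^*+12288\,\tau_kT .$$

*Proof.* Write $B=B_{k-1}$, $s_i=s(v_i,\Sigma_{k-1})$ and $A_s=\Sigma_{k-1}+sI$. For weights $g$, let
$$F_g(\Delta)=\sum_{i:s_i>0}g_is_i\,v_i^\top(A_{s_i}+\Delta)^{-1}v_i .$$

*Step 1: the fitted objective is accurate for every $\Delta\succeq0$.* Let
$$D(\Delta)=\big(F_{\hat h}(0)-F_{\hat h}(\Delta)\big)-\big(F_h(0)-F_h(\Delta)\big),\qquad P_s=I-A_s^{1/2}(A_s+\Delta)^{-1}A_s^{1/2}.$$
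For $i\in I_s$, we have $\langle a_i,P_s\rangle=v_i^\top A_s^{-1}v_i-v_i^\top(A_s+\Delta)^{-1}v_i$. Hence $D(\Delta)=\sum_ss\langle E_s,P_s\rangle$, where $E_s$ is the error of the fit on $I_s$. Lemma B.2 gives
$$\sum_ss\|E_s\|^2\le4\tau_kB.$$

The eigenvalues of $P_s$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $A_s^{-1/2}\Delta A_s^{-1/2}$. That matrix has the same eigenvalues as $\Delta^{1/2}A_s^{-1}\Delta^{1/2}\preceq\Delta/s$. So if $\delta_1,\dots,\delta_m$ are the eigenvalues of $\Delta$, then
$$\sum_ss\|P_s\|^2\le\sum_{j=1}^m\ \sum_{s\in2^{\mathbb Z}}s\min(1,\delta_j^2/s^2)\le4\operatorname{tr}\Delta .$$
Here the terms with $s\le\delta_j$ and those with $s>\delta_j$ each sum to at most $2\delta_j$. Cauchy–Schwarz now gives
$$|D(\Delta)|\le4\sqrt{\tau_kB\operatorname{tr}\Delta}\le B/32+128\,\tau_k\operatorname{tr}\Delta. \tag{2}$$

*Step 2: a good update exists.* Let $\Delta^*=16\Sigma^*$. For $s_i>0$,
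$$v_iv_i^\top\preceq\Sigma^*+e_i^*I\preceq\Big(\frac1{16}+\frac{e_i^*}{s_i}\Big)(A_{s_i}+\Delta^*).$$
By (1), $F_h(\Delta^*)\le B/16+B^*$.

*Step 3: the chosen update is nearly as good.* The minimality of $\Delta_k$ implies
$$F_h(\Delta_k)+256\tau_k\operatorname{tr}\Delta_k\le F_h(\Delta^*)+256\tau_k\operatorname{tr}\Delta^*+|D(\Delta_k)|+|D(\Delta^*)| .$$
Using (2) and Step 2,
$$F_h(\Delta_k)+128\,\tau_k\operatorname{tr}\Delta_k\le B/8+B^*+6144\,\tau_kT. \tag{3}$$

*Step 4: the objective controls the new scales.* If $s_i=0$, the new scale is also $0$. Otherwise, let $\lambda_i=v_i^\top(\Sigma_k+s_iI)^{-1}v_i$, which is at most $1$. By (1),
$$v_iv_i^\top\preceq\lambda_i(\Sigma_k+s_iI)\preceq\Sigma_k+\lambda_is_iI .$$
Thus $s(v_i,\Sigma_k)\le2\lambda_is_i$, and so $B_k\le2F_h(\Delta_k)$. Doubling (3) finishes the proof. ∎

**Proof of Theorem 6.4.**

*Privacy.* Given the earlier outputs, every access to $h$ is a public linear map followed by Gaussian noise. In Step 2, $\|a_i\|=v_i^\top(\Sigma_{k-1}+s_iI)^{-1}v_i\le1$. In Step 3, Lemma B.1 gives $\|a_i\|\le1$ and $p_ip_i^\top\preceq\Sigma_R$.

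The classes are disjoint, so the fits of one round together form a single map with columns of norm at most $1$. The same holds for the fits of Step 3. By (F1)–(F3), the squared closeness parameter is at most
$$\frac{\|h-h'\|_1^2}{\nu^2}\Big(1+\sum_{k=1}^R4^{k-R}+2\Big)\le\mu^2\|h-h'\|_1^2 .$$

*The good event.* Let $\mathcal G$ be the event that $\|y-h\|_\infty\le\tau$ in Step 1 and that all fits are good. It involves at most $N+RN+N^2$ tests. Each test is fixed before its noise is drawn, so it fails with conditional probability at most $e^{-z^2/2}$. Hence $\Pr(\mathcal G)\ge1-\beta$. We now work on $\mathcal G$.

*Start.* Every $i\in J$ has $h_i>\tau$. Lemma B.1 splits $v_i=p_i^*+r_i^*$ with $p_i^*p_i^{*\top}\preceq\Sigma^*$ and $\|r_i^*\|^2\le e_i^*$, where $r_i^*=0$ if $e_i^*=0$. The matrix $2\Sigma^*+2\sum_{i\in J}r_i^*r_i^{*\top}$ dominates $v_iv_i^\top$ for every $i\in J$. Therefore
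$$\operatorname{tr}\Sigma_0\le2T+2B^*/\tau .$$

Types in $J$ have scale $0$. Every other type has $h_i\le3\tau$ and $s(v_i,\Sigma_0)\le2\|v_i\|^2\le2(T+e_i^*)$. So $B_0\le6N\tau T+2B^*$. Put $b_k=B_k/\tau_k$. Since $\tau_0\ge3N\tau$, we get $b_0\le2T+B^*/\tau$.

*Growth.* Divide Lemma B.3 by $\tau_k=\tau_{k-1}/2$:
$$b_k+256\operatorname{tr}\Delta_k\le\tfrac12b_{k-1}+2B^*/\tau_k+12288\,T .$$
Note that $\sum_k1/\tau_k\le2/\tau$. Unrolling the recursion, and separately summing it over $k$, gives
$$b_R\le b_0+\frac{4B^*}\tau+24576\,T,\qquad256\sum_k\operatorname{tr}\Delta_k\le\frac{b_0}2+\frac{4B^*}\tau+12288\,RT .$$
Consequently,
$$B_R\le C(\tau T+B^*),\qquad\operatorname{tr}\Sigma_R\le C(RT+B^*/\tau). \tag{4}$$

*Answer.* The output error is $Z+\sum_s\sqrt s\,E_s$, where $Z\sim N(0,\nu^2\Sigma_R)$ and the $E_s$ are the errors of the final fits. Every $a_i$ is a test for every class. So Lemma B.2 gives, for all $s,s'$,
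$$|\langle E_s,E_{s'}\rangle|\le\sum_{i\in I_s}|\hat h_i-h_i|\,|\langle a_i,E_{s'}\rangle|\le4\tau h(I_s).$$
Charging each pair to its larger scale,
$$\Big\|\sum_s\sqrt s\,E_s\Big\|^2\le8\tau\sum_sh(I_s)\sum_{s'\le s}\sqrt{ss'}\le28\,\tau B_R .$$

The event $\mathcal G$ does not involve $Z$, which has mean zero given all other randomness. Using (4), $R\le z^2$ and $\nu\le\tau$, we obtain
$$\mathrm{err}_\beta\le\mathbb E\big[(\nu^2\operatorname{tr}\Sigma_R+28\tau B_R)\mathbf 1_{\mathcal G}\big]\le C(\tau^2T+\tau B^*).$$
Finally, $\tau\le C\sqrt\ell/\mu$, and $\Sigma^*$ was arbitrary. ∎

## C Proofs from Section 7

In both proofs, $\zeta$ is the largest absolute value among the $n$ independent $N(0,2)$ noises of the first release. For $b\ge0$,
$$\Pr(\zeta>\rho)\le ne^{-\rho^2/4},\qquad\mathbb Ee^{b\zeta}\le2ne^{b^2}. \tag{5}$$
We also use $t(u_j)^2\|w_j\|^2\le\mathrm{OPT}(x)$, which is immediate from the definition of $\Gamma$.

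**Proof of Theorem 7.2.**

*Privacy.* By convexity, the slope of $\varphi$ on $[p,p+\frac12]$ is at most $2(\varphi(p+1)-\varphi(p+\frac12))\le2t(p)$. The slices of an establishment have disjoint interiors. So for fixed $\omega$, we have $\|h-h'\|_1\le\|u-u'\|_1$. On neighbors, Steps 1 and 3 are therefore each $(\mu/\sqrt2)$-close, and (F3) applies. Step 4 is postprocessing, and its box is nonnegative.

*Part 1.* With probability at least $1-\beta/2$, we have $\zeta\le\rho$. In that case $u_j\in[l_j,l_j+2\rho]$ for all $j$, and the slices telescope:
$$Wx=\sum_j\varphi(l_j)w_j+\sum_{j,p}h_{j,p}v_{j,p}.$$
If $h_{j,p}>0$, then $0\le p<u_j$, so $x_j>0$ and $t(p)\le t(u_j)$. The support therefore has $\Gamma\le4\,\mathrm{OPT}_+(x)$.

Apply Theorem 6.4 conditionally on $\omega$, with $N=4\rho n$. Step 4 projects $Y$ onto a convex set containing $Wx$, which cannot increase the error. This proves part 1, on an event $\mathcal G$ of probability at least $1-\beta$.

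*Part 2.* It remains to bound the error outside $\mathcal G$. On every outcome, $|l_j-u_j|\le\rho+\zeta$. So the level of $\hat x_j$ is within $D=3\rho+\zeta$ of $u_j$. Put $\lambda=1+\log\kappa$. By convexity,
$$|\hat x_j-x_j|\le\varphi(u_j+D)-\varphi(u_j)\le\lceil D\rceil\kappa^Dt(u_j)\le e^{\lambda D}t(u_j).$$
Hence $\|W\hat x-Wx\|^2\le n^2e^{2\lambda D}\,\mathrm{OPT}(x)$. By Cauchy–Schwarz and (5), the complement of $\mathcal G$ contributes at most
$$n^2\sqrt{2n\beta}\ e^{6\lambda\rho+8\lambda^2}\,\mathrm{OPT}(x).$$

Let $Q=\log2n+\lambda^2$ and $\beta=e^{-KQ}$. Then $\rho\le3\sqrt{(K+1)Q}$, and the prefactor is at most $\exp\big(Q(11+18\sqrt{K+1}-K/2)\big)$. This is at most $1$ for a large absolute constant $K$. Adding the bound on $\mathcal G$ proves part 2. ∎

**Proof of Theorem 7.5.**

*Unbiasedness.* For $0<s<u_j$, we have $\Pr(U_j>s)=q(u_j-s)$. By Tonelli's theorem, $\mathbb Ef(u_j,U_j)=\varphi(u_j)=x_j$.

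*Privacy.* On $[0,\infty)$ we have $q\ge1/2$. The function $g=1/q-1$ is decreasing there, and $0\le g(y)\le e^{-(\rho+y)^2/4}$. Fix $U$, and let $u'=u+\delta$ with $\delta>0$. Then
$$f(u',U)-f(u,U)=\int_{\min(u,U)}^{\min(u',U)}\frac{\varphi'(s)}{q(u'-s)}\,ds-\int_0^{\min(u,U)}\varphi'(s)\big(g(u-s)-g(u'-s)\big)\,ds .$$
The first integral lies in $[0,2t(U)\delta]$. The second is nonnegative and at most
$$t(U)\int_0^\infty\big(g(y)-g(y+\delta)\big)\,dy=t(U)\int_0^\delta g(y)\,dy\le t(U)\delta .$$
So $f(\cdot,U)$ is $2t(U)$-Lipschitz. On neighbors, the second release therefore has parameter at most $2\mu/\sqrt8=\mu/\sqrt2$. The first release has the same parameter, and (F3) applies.

*Error.* The $U_j$ are independent, so the mean squared error equals
$$8\,\mathbb E\operatorname{tr}\Sigma_U+\sum_j\|w_j\|^2\operatorname{Var}f(u_j,U_j).$$
The variable $\mathbf 1\{U_j>s\}/q(u_j-s)$ has variance $g(u_j-s)$. By Minkowski's integral inequality,
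$$\operatorname{Var}f(u_j,U_j)\le t(u_j)^2\Big(\int_0^\infty\sqrt{g(y)}\,dy\Big)^2\le2\pi n^{-4}\,t(u_j)^2 .$$
Thus the sum over $j$ is at most $\mathrm{OPT}(x)$ for $n\ge2$.

Next, $U_j\le u_j+\rho+\zeta$, so $\operatorname{tr}\Sigma_U\le G(\rho+\zeta)^2\,\mathrm{OPT}(x)$. By Lemma 3.3, Cauchy–Schwarz and (5),
$$\mathbb E\,G(\rho+\zeta)^2\le G(2\rho)^2\big(1+\mathbb E[\kappa^{2\zeta+2}\mathbf 1_{\zeta>\rho}]\big)\le G(2\rho)^2\Big(1+\frac{\sqrt2\,\kappa^2e^{8\log^2\kappa}}{n}\Big).$$
For large $n$ this is at most $2G(2\rho)^2$. The total error is then at most $17\,G(2\rho)^2\,\mathrm{OPT}(x)$. ∎

## D Proofs from Section 8

Put $\theta=2\sqrt{\log4n}$.

**Lemma D.1.** Let $n^{7/8}\le n'\le n$ and $1\le d\le n^{1/8}$. There are unit vectors $w_1,\dots,w_{n'}\in\{\pm d^{-1/2}\}^d$ with the following property. If distributions $P_1,\dots,P_{n'}$ on $\mathbb R^d$ are each $\frac12\sqrt{\log n}$-close to a distribution $P_0$, then some $j$ satisfies
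$$P_j(A_j)\le n^{-1/4},\qquad\text{where }A_j=\{y:\langle w_j,y\rangle>\theta\|y\|/\sqrt d\}.$$

*Proof.* Choose all signs independently and uniformly. For a set of $d$ indices, the coordinates $X$ of the sum of the corresponding vectors are independent and satisfy $\mathbb Ee^{bX}\le e^{b^2/2}$. With an independent standard normal $Z$,
$$\mathbb Ee^{X^2/4}=\mathbb Ee^{XZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$
So the sum has norm above $\theta\sqrt d$ with probability at most $2^{d/2}(4n)^{-d}$. There are at most $n^d$ such sets. Hence some choice of signs makes all these sums have norm at most $\theta\sqrt d$.

For this choice, no $y$ lies in $d$ of the sets $A_j$, by Cauchy–Schwarz. Therefore some $j$ has $P_0(A_j)\le d/n'\le n^{-3/4}$. By (F4), $P_j(A_j)\le n^{1/8}n^{-3/8}=n^{-1/4}$. ∎

Raising one establishment by $L\ge1$ levels takes $\lceil L/\mu\rceil$ neighbor steps, and $\mu\lceil L/\mu\rceil\le4L$. So raising $r$ establishments by $L$ levels gives $4rL$-close output laws.

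**Proof of Theorem 8.1.** Apply Lemma D.1 with $d=\lceil4\theta^2\rceil$ and $n'=\lfloor n/r\rfloor$. Let $W$ contain $r$ copies of each $w_j$, with any remaining columns zero. Let $x^{(0)}=0$. Let $x^{(j)}$ put the $r$ establishments with column $w_j$ at level $L$ and all others at level $0$. Then
$$Wx^{(j)}=Dw_j\ \text{ with }D=r\varphi(L),\qquad\mathrm{OPT}(x^{(j)})\le d\,t(0)^2+t(L)^2 .$$
The second bound uses $\Sigma=t(0)^2I+t(L)^2w_jw_j^\top$.

Let $P_j$ be the output law on $x^{(j)}$, and take $j$ from the lemma. If $\|y-Dw_j\|<D/2$, then the angle between $y$ and $w_j$ is below $30^\circ$. Since $\theta/\sqrt d\le1/2$, this implies $y\in A_j$. So on $x^{(j)}$, the squared error is at least $D^2/4$ with probability at least $1-n^{-1/4}$. Since $d\le C\log n$, part 1 follows.

For part 2, use the same vectors with $n=n'=N$. Compare the zero histogram with the histogram holding $D=\lfloor\sqrt{\log N}/(2\mu)\rfloor$ records of type $j$. The output laws are $\frac12\sqrt{\log N}$-close. The same argument gives $\mathrm{err}_{1/2}\ge cD^2$ for some $j$, while $\Gamma\{w_j\}=1$. ∎

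**Proof of Theorem 8.2.** The upper bound is Theorem 7.5. For the lower bound, let the columns of $W$ come from Lemma D.1 with $n'=n$ and $d=\lfloor n^{1/8}\rfloor$. Put $L=\lfloor\sqrt{\log n}/16\rfloor$. Take $n$ large enough that $L\ge\sqrt{\log n}/32$ and $d\ge\max(8\theta^2,\kappa^{4L})$.

Fix an unbiased mechanism and any $u\ge0$. Let $x^{(0)}$ have all levels equal to $u$, and let $x^{(j)}$ raise establishment $j$ to level $u+2L$. Let $P_j$ be the law of $Y=\mathcal M(x^{(j)})-Wx^{(0)}$, and take $j$ from the lemma. Unbiasedness gives $\mathbb EY=Dw_j$, where
$$D=\varphi(u+2L)-\varphi(u)\ge L\,t(u+L).$$

Write $M^2=\mathbb E\|Y\|^2$, which we may assume is finite. Splitting on $A_j$ and using Cauchy–Schwarz,
$$D=\mathbb E\langle w_j,Y\rangle\le\frac{\theta M}{\sqrt d}+n^{-1/8}M\le\frac{2\theta M}{\sqrt d}.$$
The mean squared error on $x^{(j)}$ is therefore $M^2-D^2\ge dD^2/(8\theta^2)$. On the other hand,
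$$\mathrm{OPT}(x^{(j)})\le d\,t(u)^2+t(u+2L)^2\le2d\,t(u)^2 .$$
The ratio is at least
$$\frac{L^2}{16\theta^2}\cdot\frac{t(u+L)^2}{t(u)^2}\ge c\,\frac{t(u+L)^2}{t(u)^2}.$$
The workload does not depend on $u$, so we may take the supremum over $u$. ∎

**Proof of Corollary 8.3.** For $\psi(x)=x^a$, put $p=1/a$. Then $\varphi(u)=(\sigma u)^p$, $t(u)=\Theta((1+u)^{p-1})$ and $G(L)=\Theta((1+L)^{p-1})$. Theorem 8.2 gives $\Pi_n^{\rm unb}=\Theta(\log^{p-1}n)$.

Theorem 8.1 with $r=1$ and $L=\lfloor\sqrt{\log n}/8\rfloor$ gives
$$\Pi_n=\Omega\Big(\frac{L^{2p}}{L^2+L^{2p-2}}\Big)=\Omega\big(\min(\log^{p-1}n,\ \log n)\big).$$
Theorems 7.2 and 7.5 give the matching upper bound.

For $\psi(x)=\log(1+x)$, we have $t(u)=e^{\sigma u}(e^\sigma-1)$ and $G(L)=e^{\sigma L}$. Theorem 8.2 gives $\Pi_n^{\rm unb}=\exp(\Theta(\sqrt{\log n}))$, and Theorem 7.2 gives $\Pi_n=O(\log n)$.

Finally, take $L=\lceil(\log\log n)/(2\sigma)\rceil$ and $r=\lfloor\sqrt{\log n}/(8L)\rfloor$ in Theorem 8.1. Then $t(0)^2\log n\le t(L)^2$ and $\varphi(L)\ge t(L-1)=e^{-\sigma}t(L)$. Hence $\Pi_n=\Omega(r^2)=\Omega(\log n/(\log\log n)^2)$. ∎
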